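# Matching the Best of Subexponentially Many Bounded Sampling Laws in Shapley Value Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pang et al. compare Shapley value estimators game by game. They state that their differential-matrix estimator has at most $1-1/n$ times the limiting variance of two earlier methods, GELS and (under a hypothesis on the game) CC. We prove a finite-budget comparison with a far larger set of competitors. Fix any $e^{o(n)}$ laws for sampling coalitions of $n$ players, with densities bounded by a constant relative to the standard arcsine law. The laws need not treat players symmetrically. Fix also a $D$-dimensional space of control variates. For budgets $n+D\log D\ll m\le\exp(n^{o(1)})$, one estimator matches on every real-valued game, within a factor $1+o(1)$, the mean squared error of importance sampling with the best law, control variate and pairing rule for that game. The threshold is sharp: for every fixed $c>0$, the statement fails for $e^{cn}$ laws. When $m\gg n\log^2n$, the estimator achieves ratio $1/2+o(1)$ against the limiting variance of GELS. It simultaneously achieves ratio $1+o(1)$ against those of permutation sampling, CC, Diff, S-Diff, KernelSHAP, Leverage SHAP and OFA, all sampled with replacement. The estimator is adaptive and biased, and both properties are necessary. Cost is measured in utility evaluations.

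**Keywords:** Shapley value; Sampling; Oracle inequality

## 1 Introduction

The Shapley value [22] divides the utility of a group among its members. It is a standard tool for valuing data [11] and explaining predictions [18]. Its definition involves all $2^n$ coalitions, and one utility evaluation may require training a model, so it is usually estimated by sampling.

Sampling methods differ in the law from which they draw coalitions, in the control variate they subtract, and in whether they pair coalitions with their complements. The best choice depends on the game. Pang et al. [21] therefore seek a guarantee that holds game by game. Their Theorems 6.3 and 6.4 bound the variance ratio of their estimator to GELS [14] and to CC [25] by $1-1/n$. These statements concern the limit of infinitely many samples on a fixed game, and the second has an additional hypothesis.

We ask how many competitors one estimator can match on every game, at a finite budget and with no loss in the leading constant. Laws that distinguish between players are of particular interest.

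*Example 1.1.* Fix $r\ge1$. Suppose $|\mathcal U(S)|=1$ when $S$ contains $r$ particular players and misses $r$ others, and $\mathcal U(S)=0$ otherwise. A fraction $p_k\le(1+o(1))4^{-r}$ of the coalitions of size $k$ have nonzero utility. Put $w_k=\sqrt{n/(k(n-k))}$ and use no control variate.

The best law that depends only on size has second moment $(\sum_kw_k\sqrt{p_k})^2$ per evaluation, with or without pairing. A law concentrated on the support achieves $(\sum_kw_kp_k)^2$, which is smaller by a factor of at least $(1-o(1))4^r$. The special players are unknown, so there are up to $n^{2r}$ laws to choose from. □

The natural approach is to choose a law from a pilot sample. For a general game, however, the variance may come from rare, large utilities that the pilot never sees. We let the pilot tune the law for the bulk of the game and treat the rare part separately. When a rare coalition is found, we keep a small random subset of its players and resample the others. This estimates the rare part with an error negligible against the variance of any competitor.

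Our contributions are as follows. They hold for large $n$ and the budget ranges stated in Section 6.

- We match, with constant $1+o(1)$ on every game, the best of any $e^{o(n)}$ sampling laws of bounded density. The control variate, from a given linear space, and the pairing rule are optimized too (Theorem 6.1).
- We lower the ratio against GELS from $1-1/n$ to $1/2+o(1)$. The same estimator matches the limiting variance of CC and of the other methods in Section 3.2, with no hypothesis on the game (Theorem 6.2).
- We show that $e^{o(n)}$ is the exact threshold. With $e^{cn}$ laws of density at most $\Lambda$, every algorithm can be forced to lose a factor $\Omega(c\Lambda/\ln\Lambda)$ (Theorem 6.3).
- At polynomial budgets $m\gg n$, the constant 1 is optimal, and unbiased or nonadaptive estimators lose a factor $2-o(1)$ already for two standard laws (Theorem 6.4).

Section 2 discusses earlier work and Section 3 fixes notation. Section 4 treats games of small support, Section 5 builds the estimator, and Section 6 states the guarantees. Section 7 concludes. Proofs are in the appendix.

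## 2 Related Work

Permutation sampling [4] averages marginal contributions. Later methods reuse each evaluation for many players, by regression [6, 7, 18, 20] or by averaging utilities over suitable cells [14, 15, 21, 25]. Witter et al. [24] subtract a learned surrogate. Pairing a coalition with its complement [7] extracts the odd part of the game [10, 16].

For scalar means, learning the variance-optimal allocation is well studied. Finite-sample guarantees use tail or kurtosis assumptions [3, 26], and small pilots can perform poorly [2].

The closest works are [16, 17, 21]. Pang et al. [21] give the comparisons described above and propose learning an allocation over sizes from a pilot. Li, Yu and Low [16] obtain $O(n\varepsilon^{-2}\log(1/\delta))$ evaluations for bounded games, and learn a control variate under a fixed law. Liu et al. [17] show that many estimators have a first-order error determined by a law and a surrogate. Their estimator EASE learns both from data, and our benchmark is essentially their criterion. Their remainder bounds for self-normalized and least-squares estimators are additive and scale with $\|\mathcal U\|_\infty^2$. Our guarantee is multiplicative, is uniform over all games, and includes the cost of choosing the law.

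Several tools are borrowed. The estimator of Section 4 is a form of Thompson's adaptive cluster sampling [23], with randomly generated clusters. The observation that truncating a random vector costs an operator norm, while its variance is a trace, comes from robust mean estimation [5]. We also use defensive mixtures [12], the exponential mechanism [19], a leave-one-out stability argument [1], and active regression [8].

## 3 Preliminaries

Table 1 lists the main notation. The letter $C$ denotes absolute constants that may change between occurrences.

**Table 1. Notation.**

| Notation | Definition |
|---|---|
| $\mathcal N$, $n$ | the set of players and its size |
| $m$ | the number of utility evaluations allowed |
| $\mathcal U$, $\mathcal{SV}$ | a game $2^{\mathcal N}\to\mathbb R$ and its Shapley vector |
| $\mathrm{MSE}$ | $\mathrm E\Vert\widehat{\mathcal{SV}}-\mathcal{SV}\Vert_2^2$ |
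| $\mathrm E_k$ | the average over coalitions of size $k$ |
| $f^\circ$ | the odd part, $f^\circ(S)=\frac12(f(S)-f(\mathcal N\setminus S))$ |
| $\Pi$ | the orthogonal projection onto $\mathbf 1^\perp$ |
| $H_n$ | the $n$th harmonic number |

### 3.1 The Shapley Value and Importance Sampling

For a coalition $S$ of size $1\le k\le n-1$, let

$$w_k=\sqrt{\frac{n}{k(n-k)}},\qquad \omega(S)=\frac{w_k}{\binom nk},\qquad y(S)=w_k\Big(\mathbf 1_S-\frac kn\mathbf 1\Big).$$

Then $\|y(S)\|=1$, $y(\mathcal N\setminus S)=-y(S)$ and $\mathrm E_k[yy^\top]=\Pi/(n-1)$. Collecting the coefficient of each utility in the definition of the Shapley value gives the standard formula

$$\mathcal{SV}=\frac{\mathcal U(\mathcal N)-\mathcal U(\emptyset)}n\mathbf 1+\Phi(\mathcal U),\qquad \Phi(f)=\sum_{\emptyset\ne S\ne\mathcal N}\omega(S)f(S)y(S).\tag{1}$$

Note that $\Phi(f)=\Phi(f^\circ)$.

A **law** is a probability distribution $q$ on nonempty proper coalitions. With the conventions $0/0=0$ and $a/0=\infty$ for $a>0$, define

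$$\|f\|_q^2=\sum_S\frac{\omega(S)^2f(S)^2}{q(S)},\qquad V(q,h)=\|\mathcal U-h\|_q^2,\qquad V^\circ(q,h)=2\|(\mathcal U-h)^\circ\|_q^2.$$

Importance sampling with control variate $h$ adds $\Phi(h)$ to an average of $(\omega/q)(\mathcal U-h)y$ over draws from $q$. Its second moment per evaluation is $V(q,h)$. The paired version uses $(\mathcal U-h)^\circ$, spends two evaluations per draw, and gives $V^\circ(q,h)$.

The three **standard laws** $q^{\rm uni}$, $q^{\rm arc}$ and $q^{\rm ker}$ are uniform within each size. They give size $k$ probability $q_k$ proportional to $1$, $w_k$ and $w_k^2$, respectively. We call them the uniform, arcsine and kernel laws.

A law is **$\Lambda$-bounded** if $q\le\Lambda q^{\rm arc}$ pointwise. Since $w_k\ge2/\sqrt n$ and $\sum_kw_k\le3.15\sqrt n$, the uniform law is 2-bounded for large $n$.

By Cauchy–Schwarz, $\langle v,\Phi(f)\rangle^2\le\|f\|_q^2\,\mathrm E_q\langle v,y\rangle^2$. Hence

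$$\|\Phi(f)\|^2\le\frac{\Lambda}{n-1}\|f\|_q^2\tag{2}$$

for $\Lambda$-bounded laws. For laws uniform within each size, (2) holds with $\Lambda=1$. So for these laws $V$ and $V^\circ$ agree with the corresponding variances up to a factor $1+O(\Lambda/n)$.

### 3.2 Existing Estimators

We compare with the following methods. All sample with replacement, and every evaluation is counted.

- **MC** [4] averages marginal contributions along random permutations.
- **GELS** [14], the version compared in [21], adds a dummy player $0$. It draws a nonempty proper subset of the $n+1$ players, giving each subset of size $t$ probability $(t-1)!(n-t)!/(2H_nn!)$. It returns $H_n(\hat u_i-\hat u_0)$, where $\hat u_i$ is the mean utility of the sampled sets containing $i$.
- **Diff** [21] draws from $q^{\rm ker}$ and averages utilities over the cells $\{i\in S,\ j\notin S\}$. **S-Diff** splits these cells by size.
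- **OFA** [15] and **CC** [25] average over the cells $\{|S|=k,\ i\in S\}$ and $\{|S|=k,\ i\notin S\}$. OFA draws from $q^{\rm arc}$ conditioned on sizes $2,\dots,n-2$ and enumerates the other sizes. CC draws complementary pairs of uniformly random size.
- **KernelSHAP** [18], its paired version [7] and **Leverage SHAP** [20] solve a weighted least-squares problem under the efficiency constraint. We allow any standard law, paired or not.
- **Importance sampling** uses a standard law, paired or not. Its control variate may be any additive game plus any function of size. This includes unbiased KernelSHAP [6, 7].

For each such estimator $\mathcal E$ and each fixed game, $\sqrt m(\widehat{\mathcal{SV}}-\mathcal{SV})$ has a Gaussian limit. The **limiting variance** $v_{\mathcal E}(\mathcal U)$ is the trace of its covariance. By Fatou's lemma, it is at most $\liminf_m m\cdot\mathrm{MSE}$.

## 4 Shapley Values of Games with Small Support

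In this section and in Sections 5.1–5.2, all functions live on a **zone** $\mathcal Z$. A zone is a union of size classes that is closed under complementation. We assume $\min(k,n-k)\ge\kappa$ for every size $k$ in it. We fix a reference law $\pi$ with support $\mathcal Z$ that is uniform within each size and invariant under complementation. In particular, $\|f^\circ\|_\pi\le\|f\|_\pi$.

### 4.1 Intuition

A pilot of size $T$ that compares $J$ laws leaves a set of probability about $\rho=\ln J/T$ uncontrolled. If we simply ignore the part $f$ of the game on that set, the squared bias can be of order $\rho\ln(1/\rho)\|f\|_\pi^2/n$, even for sizes near $n/2$. The logarithm would keep $\ln J$ well below $n$.

The logarithm arises when the support of $f$ leans in one direction. But such a support is clustered, so one of its coalitions leads cheaply to others. We average over the clustered part and ignore only the scattered part. Theorem 4.1 makes this precise.

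### 4.2 Cluster Sampling

Let $f$ be odd, and put $F=\omega f/\pi$. Call $S$ a **hit** if $f(S)\ne0$.

**Algorithm 1: Cluster sampling.** The inputs are $f$, an integer $T\ge1$, $\rho\in(0,1]$ and $\epsilon\in(0,1/8]$. Put $R=\lceil1/\rho\rceil$.

1. Draw $T$ independent seeds from $\pi$, and complement those of size above $n/2$. If more than $2\rho T$ are hits, return $0$.
2. For each seed that is not a hit, set $Y=0$.
3. For each seed $S_1$ that is a hit, with $|S_1|=k$, choose a uniformly random $B\subseteq S_1$ of size $\lceil\epsilon k\rceil$. Draw $S_2,\dots,S_R$ independently and uniformly among the supersets of $B$ of size $k$. With $K$ the number of hits among $S_1,\dots,S_R$, set
$$Y=\frac{\mathbf 1\{K\ge1/\epsilon\}}K\sum_{i=1}^RF(S_i)y(S_i).$$
4. Return the average $\widehat\Phi$ of the $T$ vectors $Y$.

**Theorem 4.1.** *Assume $2Re^{-2\epsilon^2\kappa}\le\epsilon$. Algorithm 1 reads at most $3T$ values of $f$, and $\mathrm E\|\widehat\Phi-\Phi(f)\|^2\le4\|f\|_\pi^2$. If moreover $\pi(f\ne0)\le\rho$, then*

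$$\mathrm E\|\widehat\Phi-\Phi(f)\|^2\le\Big(\frac{8\epsilon}T+\frac{8\rho}{\epsilon^3\kappa}+e^{-\rho T/3}\Big)\|f\|_\pi^2.$$

Ordinary sampling has error about $\|f\|_\pi^2/T$. When $\ln T\ll\rho T\ll\kappa$, the theorem improves on this by an arbitrarily large factor, with no bound on the values of $f$.

## 5 Estimation with a Tuned Sampling Law

Let $\mathcal R$ be a finite family of laws on $\mathcal Z$ with $\pi/\lambda\le q\le\lambda\pi$. Let $\mathcal H$ be a linear space of functions, of dimension at most $D\ge1$, that is closed under taking odd parts. Write $d_q(G)=\min_{h\in\mathcal H}\|G-h\|_q$. Fix $\eta\in(0,1/4]$. The target on the zone is

$$\sigma^2=\min_{q\in\mathcal R}\min\{d_q(\mathcal U)^2,\ 2d_q(\mathcal U^\circ)^2\}.$$

### 5.1 Control Variates from a Shared Sample

**Lemma 5.1.** *From $C(D\ln(2D)+\lambda^4D/\eta)$ values of a function $G$, one can construct a rough fit $g\in\mathcal H$ and fits $h_q\in\mathcal H$, $q\in\mathcal R$, such that*

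$$\mathrm E\|G-g\|_\pi^2\le2d_\pi(G)^2,\qquad \mathrm E\|G-h_q\|_q^2\le(1+\eta)d_q(G)^2\quad\text{for each }q.$$

### 5.2 Selecting a Candidate

A **candidate** $j$ consists of a law $q_j\in\mathcal R$ and a pair $(G_j,\tau_j)\in\{(\mathcal U,1),(\mathcal U^\circ,2)\}$. Here $\tau_j$ is the cost of one value of $G_j$. There are $J=2|\mathcal R|$ candidates. Set

$$T=\lceil\eta m\rceil,\quad L=\ln(Jm),\quad\beta=\frac L\eta,\quad\gamma=\frac{\eta^2}L,\quad\rho=\frac8{\gamma T},\quad\epsilon=\frac{\eta^3}\lambda.$$

**Algorithm 2: Selection on one zone.**

1. Apply Lemma 5.1 to $\mathcal U$ and to $\mathcal U^\circ$. Let $g$ be the rough fit of $\mathcal U^\circ$. Let $h_j$ be the fit of $G_j$ for $q_j$, and put
$$r_j=G_j-h_j,\qquad X_j=\frac{\tau_j\omega^2r_j^2}{q_j\pi}.$$
2. Draw a pilot $S_1,\dots,S_T$ from $\pi$, and compute the scores
$$a_j=\frac1T\sum_{t=1}^TX_j(S_t)+\frac\eta\lambda\|h_j^\circ-g\|_\pi^2.$$
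3. Select $j$ with probability proportional to $a_j^{-\beta}$. If some scores vanish, select uniformly among those.
4. For the selected $j$, define the **bulk** and the **tail** by
$$b=r_j\mathbf 1\{X_j\le\gamma Ta_j\},\qquad f=(r_j-b)^\circ.$$
Run Algorithm 1 on $f$ to obtain $\widehat\Phi$.

On the zone, $\Phi(\mathcal U)=\Phi(h_j)+\Phi(b)+\Phi(f)$. A value of $b$ costs $\tau_j$ evaluations, and a value of $f$ costs two. For the selected candidate, write

$$\hat\sigma^2=a_j,\qquad s^2=\tau_j\|b\|_{q_j}^2.$$

If $\hat\sigma=0$ then $b=0$, and we read $s^2/\hat\sigma$ as $0$.

**Theorem 5.2.** *Assume*

$$64L\le\eta^2\epsilon^4\kappa,\qquad m\ge\eta^{-3}\lambda^4\big(8n+D\ln(2D)\big).\tag{3}$$

*Then Algorithm 2 uses at most $C\eta m$ evaluations, and on every game*

$$\mathrm E\hat\sigma^2\le(1+C\eta)\sigma^2,\qquad\mathrm Es^2\le(1+C\eta)\sigma^2,\qquad\mathrm E[s^2/\hat\sigma]\le(1+C\eta)\sigma,\tag{4}$$

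$$\mathrm E\|\widehat\Phi-\Phi(f)\|^2\le C\eta\sigma^2/m.\tag{5}$$

### 5.3 Sample Allocation Across Zones

Let $\mathcal Q$ be a family of $\Lambda$-bounded laws. Split the coalitions according to $\bar k=\min(|S|,n-|S|)$:

$$\mathcal Z_0:\ 1\le\bar k<n^{\eta^2},\qquad\mathcal Z_1:\ n^{\eta^2}\le\bar k<(\eta/\Lambda)^2n,\qquad\mathcal Z_2:\ \bar k\ge(\eta/\Lambda)^2n.$$

Let $\pi_z$ be the average of $q^{\rm arc}(\cdot\mid\mathcal Z_z)$ and $q^{\rm ker}(\cdot\mid\mathcal Z_z)$. For a law $q$, put

$$q^{[z]}=\frac{q\mathbf 1_{\mathcal Z_z}+\eta\pi_z}{q(\mathcal Z_z)+\eta}.$$

Use the families $\mathcal R_1=\{\pi_1,(q^{\rm ker})^{[1]}\}$ and $\mathcal R_2=\{q^{[2]}:q\in\mathcal Q\cup\{q^{\rm ker}\}\}$. Every $q\in\mathcal Q\cup\{q^{\rm ker}\}$ is at most $2\Lambda\pi_z$ on $\mathcal Z_z$. Hence both families satisfy the two-sided bound with $\lambda=3\Lambda/\eta$.

**Algorithm 3: The tuned estimator.**

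1. On $\mathcal Z_0$, compute a rough fit $g$ of $\mathcal U^\circ$. Estimate $\Phi(\mathcal U^\circ)$ by importance sampling with $T$ draws from $\pi_0$ and control variate $g$.
2. Run Algorithm 2 independently on $\mathcal Z_1$ and $\mathcal Z_2$. Index the selected objects by the zone.
3. Let $M$ be $m-6$ minus the maximum cost of steps 1 and 2. For each $z\in\{1,2\}$ with $\hat\sigma_z>0$, estimate $\Phi(b_z)$ by importance sampling from the selected law, using
$$\Big\lceil\frac{M\hat\sigma_z}{\tau_z(\hat\sigma_1+\hat\sigma_2)}\Big\rceil$$
fresh draws.
4. Add the estimates of steps 1 and 3, the vectors $\Phi(h_z)+\widehat\Phi_z$ for $z=1,2$, and the first term of (1).

The algorithm never exceeds $m$ evaluations, and its output satisfies the efficiency axiom exactly. The summed squared error of the pairwise differences $\mathcal{SV}_i-\mathcal{SV}_j$, $i<j$, is therefore $n$ times the squared error of the Shapley vector. Our upper bounds thus apply to the differential matrix of [21] as well.

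## 6 Theoretical Analysis

**Theorem 6.1 (Main theorem).** *For every $\alpha>0$ and $\Lambda\ge2$ there are $c>0$ and $n_0$ with the following property. Let $n\ge n_0$. Let $\mathcal Q$ be any family of at most $e^{cn}$ $\Lambda$-bounded laws, and let $\mathcal H$ be any linear space of games of dimension at most $D\ge1$. If*

$$\frac{n+D\ln(2D)}c\le m\le\exp(n^c),$$

*then Algorithm 3, with a suitable $\eta$ and with $\mathcal H$ enlarged by its odd parts, satisfies on every game*

$$m\cdot\mathrm{MSE}\le(1+\alpha)\min_{q\in\mathcal Q\cup\{q^{\rm ker}\}}\ \min_{h\in\mathcal H}\ \min\{V(q,h),\,V^\circ(q,h)\}.$$

Applying this to the standard laws gives our counterpart of Theorems 6.3 and 6.4 of [21].

**Theorem 6.2.** *For every $\alpha>0$ there are $c>0$ and $n_0$ with the following property. For $n\ge n_0$ and $c^{-1}n\ln^2n\le m\le\exp(n^c)$, a single instance of Algorithm 3 satisfies on every game*

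$$m\cdot\mathrm{MSE}\le(\tfrac12+\alpha)\,v_{\rm GELS}(\mathcal U),\qquad m\cdot\mathrm{MSE}\le(1+\alpha)\,v_{\mathcal E}(\mathcal U)$$

*for all estimators $\mathcal E$ of Section 3.2.*

Diff itself does not have this property against CC. The game $\mathcal U(S)=|S|$ satisfies the hypothesis of Theorem 6.4 of [21] and has $v_{\rm CC}=0$. Yet $v_{\rm Diff}>0$ for $n\ge3$ (Appendix A.5), so that statement needs a further assumption. None of our proofs relies on it.

For the lower bounds, say that an algorithm with at most $m$ evaluations is **$\theta$-competitive** with $\mathcal Q$ if $m\cdot\mathrm{MSE}\le\theta\min_{q\in\mathcal Q}V(q,0)$ on every game. Algorithms may be randomized, adaptive and biased, and they know $\mathcal Q$.

**Theorem 6.3 (The threshold is sharp).** *Fix $c\in(0,1]$ and $\Lambda\ge24$. For all large $n$ there is a family $\mathcal Q$ of at most $e^{cn}$ $\Lambda$-bounded laws such that, for $\Lambda n\le m\le e^{\sqrt n}$, every algorithm that is $\theta$-competitive with $\mathcal Q$ has*

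$$\theta\ge\frac{c\Lambda}{2000\ln\Lambda}.$$

Sampling from $q^{\rm arc}$ is always $\Lambda$-competitive. So for some exponential families, tuning improves this guarantee by at most a factor $O(c^{-1}\ln\Lambda)$.

**Theorem 6.4.** *Fix $A>1$, and let $n\to\infty$ with $m/n\to\infty$ and $m\le n^A$.*

1. *An algorithm that is $\theta$-competitive with any one standard law has $\theta\ge1-o(1)$.*
2. *An unbiased or nonadaptive algorithm that is $\theta$-competitive with $\{q^{\rm ker},q^{\rm uni}\}$ has $\theta\ge2-o(1)$.*

**Interpretation.** Theorem 6.1 also covers infinite classes. Rounding the density $q/q^{\rm arc}$ up to multiples of $\alpha\le1$ and renormalizing gives a $(\Lambda+1)$-bounded law. It increases $V$ and $V^\circ$ by a factor of at most $1+\alpha$.

For example, consider densities that are constant on the leaves of a decision tree whose nodes test membership of a player or compare $|S|$ with a threshold. Trees with at most $t$ leaves give at most $(Cn\Lambda/\alpha)^t$ rounded laws. We therefore match an oracle that chooses both the best such stratification with $o(n/\ln n)$ leaves and the best $\Lambda$-bounded weights on it.

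Similarly, we match all $\Lambda$-bounded densities that are constant on fixed windows of sizes, if the window length tends to infinity, however slowly. Unrestricted allocations over single sizes are not covered.

**Space and time cost.** Our bounds count utility evaluations. Algorithm 2 scores every candidate and computes projections onto $\mathcal H$. We do not claim polynomial running time for general $\mathcal Q$ and $\mathcal H$.

## 7 Conclusion

For large $n$ and the stated budgets, choosing among subexponentially many sampling laws of bounded density costs a vanishing fraction of the error, on every game. For exponentially many laws this fails. The results are theoretical and we report no experiments. The constant $c$ from our proof is very small, so a practical implementation remains to be developed.

## References

[1] O. Bousquet and A. Elisseeff. Stability and generalization. *JMLR* 2, 2002.

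[2] Y. Cai and A. Rafi. On the performance of the Neyman allocation with small pilots. arXiv:2206.04643.

[3] A. Carpentier and R. Munos. Finite time analysis of stratified sampling for Monte Carlo. *NeurIPS*, 2011.

[4] J. Castro, D. Gómez and J. Tejada. Polynomial calculation of the Shapley value based on sampling. *Comput. Oper. Res.* 36, 2009.

[5] O. Catoni and I. Giulini. Dimension-free PAC-Bayesian bounds for the estimation of the mean of a random vector. Preprint, 2018.

[6] T. Chen et al. A unified framework for provably efficient algorithms to estimate Shapley values. *NeurIPS*, 2025.

[7] I. Covert and S.-I. Lee. Improving KernelSHAP: Practical Shapley value estimation using linear regression. *AISTATS*, 2021.

[8] M. Dereziński, M. K. Warmuth and D. Hsu. Unbiased estimators for random design regression. *JMLR* 23, 2022.

[9] P. Diaconis and M. Shahshahani. Time to reach stationarity in the Bernoulli–Laplace diffusion model. *SIAM J. Math. Anal.* 18, 1987.

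[10] F. Fumagalli, L. Butler, J. S. Kang, K. Ramchandran and R. T. Witter. An odd estimator for Shapley values. arXiv:2602.01399.

[11] A. Ghorbani and J. Zou. Data Shapley: Equitable valuation of data for machine learning. *ICML*, 2019.

[12] T. Hesterberg. Weighted average importance sampling and defensive mixture distributions. *Technometrics* 37, 1995.

[13] W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA* 58, 1963.

[14] W. Li and Y. Yu. Faster approximation of probabilistic and distributional values via least squares. *ICLR*, 2024.

[15] W. Li and Y. Yu. One sample fits all: Approximating all probabilistic values simultaneously and efficiently. *NeurIPS*, 2024.

[16] W. Li, Y. Yu and B. K. H. Low. Adalina: Adaptive linear approximation for the Shapley value and beyond. *ICML*, 2026. arXiv:2604.08438.

[17] Z. Liu, K. Lee, Y. Zhang and W. Tang. First-order efficiency for probabilistic value estimation via a statistical viewpoint. arXiv:2605.02827.

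[18] S. Lundberg and S.-I. Lee. A unified approach to interpreting model predictions. *NeurIPS*, 2017.

[19] F. McSherry and K. Talwar. Mechanism design via differential privacy. *FOCS*, 2007.

[20] C. Musco and R. T. Witter. Provably accurate Shapley value estimation via leverage score sampling. *ICLR*, 2025.

[21] J. Pang, J. Pei, H. Xia, X. Li and J. Liu. Shapley value estimation based on differential matrix. *Proc. ACM Manag. Data* 3(1), Article 75, 2025.

[22] L. S. Shapley. A value for $n$-person games. *Contributions to the Theory of Games II*, 1953.

[23] S. K. Thompson. Adaptive cluster sampling. *JASA* 85, 1990.

[24] R. T. Witter, Y. Liu and C. Musco. Regression-adjusted Monte Carlo estimators for Shapley values and probabilistic values. *NeurIPS*, 2025.

[25] J. Zhang, Q. Sun, J. Liu, L. Xiong, J. Pei and K. Ren. Efficient sampling approaches to Shapley value approximation. *Proc. ACM Manag. Data* 1(1), 2023.

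[26] J. Zhao. Adaptive Neyman allocation. arXiv:2309.08808.

## A Proofs

### A.1 Proof of Theorem 4.1

The algorithm reads at most $T+2\rho T(R-1)\le3T$ values.

Consider one seed, and imagine that $B,S_2,\dots,S_R$ are drawn even if it is not a hit. Write $F_i=F(S_i)$, $y_i=y(S_i)$, $\ell=|B|$ and $I=\mathbf 1\{K\ge1/\epsilon\}$. Complementation preserves $Fy$ and $F^2$, so

$$\mathrm E[F_1y_1]=\Phi(f),\qquad\mathrm EF_1^2=\|f\|_\pi^2.$$

Given $(k,B)$, the sets $S_1,\dots,S_R$ are i.i.d. Thus, when it multiplies a symmetric function of these sets, the indicator that $S_1$ is a hit can be replaced by $K/R$ inside an expectation. This gives

$$\mathrm EY=\mathrm E[IF_1y_1],\qquad\mathrm E\|Y\|^2=\frac1R\,\mathrm E\Big[\frac IK\Big\|\sum_iF_iy_i\Big\|^2\Big].$$

*Second moment.* From $|F_iF_j|\le(F_i^2+F_j^2)/2$ we get

$$\Big\|\sum_iF_iy_i\Big\|^2\le\sum_iF_i^2\sum_{j:\,F_j\ne0}|\langle y_i,y_j\rangle|.$$

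By symmetry, therefore,

$$\mathrm E\|Y\|^2\le\mathrm E\Big[F_1^2\Big(\epsilon+\max_{j\ge2}|\langle y_1,y_j\rangle|\Big)\Big].$$

Here $\langle y_1,y_j\rangle=w_k^2(|S_1\cap S_j|-k^2/n)$ and $w_k^2\le2/k$. Given $(S_1,B)$, the variable $|S_1\cap S_j|-\ell$ is hypergeometric, and

$$\mathrm E\big[|S_1\cap S_j|\ \big|\ S_1,B\big]-\frac{k^2}n=\frac{\ell(n-k)^2}{n(n-\ell)}\in[0,\ell].$$

The hypothesis implies $\epsilon\kappa\ge1$, so $\ell\le2\epsilon k$. By Hoeffding's inequality for sampling without replacement [13], a deviation above $\epsilon k$ from the mean has probability at most $2e^{-2\epsilon^2\kappa}$. Hence the maximum is at most $6\epsilon$, except with conditional probability $2Re^{-2\epsilon^2\kappa}\le\epsilon$. It is always at most 1. So

$$\mathrm E\|Y\|^2\le8\epsilon\|f\|_\pi^2.$$

Together with $\|\Phi(f)\|\le\|f\|_\pi$, this proves the unconditional bound.

*Bias.* Assume $\pi(f\ne0)\le\rho$. Let $E$ be the event that $S_1$ is a hit and $K<1/\epsilon$. Then $\Phi(f)-\mathrm EY=\mathrm E[\mathbf 1_EF_1y_1]$. By symmetry,

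$$\Pr(E\mid k,B)\le\frac1{\epsilon R}\le\frac\rho\epsilon.$$

Fix a unit vector $v\perp\mathbf 1$. Write $v(S)=\sum_{i\in S}v_i$ and $\xi=v(B)-\frac\ell kv(S_1)$. A sum of $\ell$ draws without replacement from numbers $x_1,\dots,x_p$ has variance

$$\frac{\ell(p-\ell)}{p(p-1)}\sum_i(x_i-\bar x)^2\le\sum_ix_i^2.$$

Hence $\mathrm E[\xi^2\mid S_1]\le1$. Given $k$, the set $B$ is a uniform $\ell$-subset of $\mathcal N$, so also $\mathrm E[v(B)^2\mid k]\le1$. Since $k/\ell\le1/\epsilon$,

$$\mathrm E[\mathbf 1_Ev(S_1)^2]\le\frac2{\epsilon^2}\Big(\mathrm E[\mathbf 1_Ev(B)^2]+\mathrm E[\mathbf 1\{F_1\ne0\}\xi^2]\Big)\le\frac2{\epsilon^2}\Big(\frac\rho\epsilon+\rho\Big)\le\frac{4\rho}{\epsilon^3}.$$

Now $\langle v,y_1\rangle^2\le2v(S_1)^2/\kappa$. Cauchy–Schwarz and a supremum over $v$ give

$$\|\Phi(f)-\mathrm EY\|^2\le\frac{8\rho}{\epsilon^3\kappa}\|f\|_\pi^2.$$

The second-moment and bias bounds give the first two terms of the theorem for the average of $T$ independent copies of $Y$. Step 1 returns $0$ with probability at most $e^{-\rho T/3}$, by Chernoff's bound. In that case the squared error is at most $\|f\|_\pi^2$. □

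### A.2 Proof of Lemma 5.1

We use the following result of [8]. For any distribution and any $D$-dimensional linear model, there is a random design of $O(D\ln(2D))$ points whose responses determine a fit with expected squared loss at most twice the optimum. Applied to the distribution proportional to $\omega^2/\pi$, it gives $g$.

Let $P_q$ be the projection onto $\mathcal H$ in the norm $\|\cdot\|_q$, and let $\delta_S$ be the indicator of $S$. Define the leverage

$$l_q(S)=\frac{\|P_q\delta_S\|_q^2}{\|\delta_S\|_q^2}=\max_{0\ne h\in\mathcal H}\frac{h(S)^2\|\delta_S\|_q^2}{\|h\|_q^2}.$$

Then $l_q\le\lambda^2l_\pi$. Also $D'=\sum_Sl_\pi(S)\le D$ is the dimension of $\mathcal H$ on the zone, and the case $D'=0$ is trivial.

Draw $t=\lceil2\lambda^4D/\eta\rceil$ fresh coalitions $S_i$ from $l_\pi/D'$, and set

$$h_q=g+\frac1t\sum_{i=1}^t\frac{D'}{l_\pi(S_i)}(G-g)(S_i)\,P_q\delta_{S_i}.$$

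Coalitions of zero leverage have $P_q\delta_S=0$. So, given $g$, the fit $h_q$ has mean $P_qG$, and

$$\mathrm E\big[\|h_q-P_qG\|_q^2\mid g\big]\le\frac{\lambda^2D}t\|G-g\|_q^2.$$

Moreover $\mathrm E\|G-g\|_q^2\le2\lambda d_\pi(G)^2\le2\lambda^2d_q(G)^2$. Pythagoras' theorem finishes the proof. □

### A.3 Proof of Theorem 5.2

Condition (3) gives $\rho\le1$, $m\ge1/\epsilon$ and $2Re^{-2\epsilon^2\kappa}\le2m\cdot m^{-128}\le\epsilon$. Thus Theorem 4.1 applies. The fits, the pilot and Algorithm 1 together cost at most $C\eta m$ evaluations.

*The best candidate.* Let $*$ be a candidate attaining $\sigma^2$. Since $d_\pi(\mathcal U^\circ)\le d_\pi(G_*)$,

$$\mathrm E\|\mathcal U^\circ-g\|_\pi^2\le2\lambda\sigma^2.\tag{6}$$

For every $j$ we have $\mathrm E_\pi X_j=\tau_j\|r_j\|_{q_j}^2$ and $h_j^\circ-g=(\mathcal U^\circ-g)-r_j^\circ$. By Lemma 5.1 and (6),

$$\mathrm Ea_*\le(1+\eta)\sigma^2+\frac\eta\lambda\big(4\lambda+2\lambda(1+\eta)\big)\sigma^2\le(1+9\eta)\sigma^2.$$

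Let $p_j$ be the selection probabilities. If all scores are positive, then

$$\sum_jp_ja_j\le\Big(\sum_jp_ja_j^\beta\Big)^{1/\beta}=\Big(\frac J{\sum_ja_j^{-\beta}}\Big)^{1/\beta}\le e^\eta a_*.\tag{7}$$

If some score vanishes, the left side is zero. This proves the first bound in (4).

*The bulk.* Draw one more point $S_0\sim\pi$. Put $a_j^+=a_j+X_j(S_0)/T$, and let $p_j^+$ be the corresponding selection probabilities. For $u\in\{0,\frac12\}$,

$$\mathrm E[s^2\hat\sigma^{-2u}]=\mathrm E\sum_jp_ja_j^{-u}X_j(S_0)\mathbf 1\{X_j(S_0)\le\gamma Ta_j\},$$

where terms with a zero score are read as zero.

In a nonzero term all scores are positive, $a_j^+\le(1+\gamma)a_j$, and $a_i^+\ge a_i$ for every $i$. Hence

$$p_ja_j^{-u}\le(1+\gamma)^{\beta+1}p_j^+(a_j^+)^{-u}\le e^{2\eta}p_j^+(a_j^+)^{-u}.$$

Substitute this and drop the indicator. Given the fits, $a^+$ and $p^+$ are symmetric in $S_0,\dots,S_T$. We may therefore replace $X_j(S_0)$ by its average over these points, which is at most $\frac T{T+1}a_j^+$. Jensen's inequality, (7) applied to $a^+$, and $\mathrm Ea_*^+\le\frac{T+1}T\mathrm Ea_*$ give

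$$\mathrm E[s^2\hat\sigma^{-2u}]\le e^{2\eta}\frac T{T+1}\big(e^\eta\mathrm Ea_*^+\big)^{1-u}\le e^{3\eta}(\mathrm Ea_*)^{1-u}.$$

This proves the other two bounds in (4).

*The size of the tail.* For the selected $j$, we have $f=(\mathcal U^\circ-g)-(h_j^\circ-g)-b^\circ$. So

$$\|f\|_\pi^2\le3\|\mathcal U^\circ-g\|_\pi^2+\frac{3\lambda}\eta\hat\sigma^2+3\lambda s^2.\tag{8}$$

By (4) and (6), $\mathrm E\|f\|_\pi^2\le C\lambda\sigma^2/\eta$.

*The support of the tail.* Given the fits, let $x_j$ be the largest number with $\pi(X_j\ge x_j)\ge\rho/2$. Then $\pi(X_j>x_j)<\rho/2$. Let $\mathcal B$ be the event that, for some $j$, fewer than $1/\gamma$ pilot points satisfy $X_j\ge x_j$. Outside $\mathcal B$ we have $\gamma Ta_j\ge x_j$ for every $j$, and hence $\pi(f\ne0)\le\rho$.

Condition on the fits and on any one pilot point. Since $(T-1)\rho/2\ge2/\gamma$, Chernoff's bound for the other points gives

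$$\Pr(\mathcal B\mid\text{fits},S_t)\le Je^{-1/(4\gamma)}\le m^{-4}.\tag{9}$$

*The error of the tail.* By (3), both $8\rho/(\epsilon^3\kappa)$ and $e^{-\rho T/3}$ are at most $\epsilon/T$. By Theorem 4.1, the complement of $\mathcal B$ therefore contributes at most

$$\frac{10\epsilon}T\,\mathrm E\|f\|_\pi^2\le\frac{C\eta\sigma^2}m.$$

On $\mathcal B$, use the bound $4\|f\|_\pi^2$, inequality (8), and $s^2\le\gamma T\hat\sigma^2\le m\hat\sigma^2$. Each summand of $a_*$ depends on at most one pilot point. So (7) and (9) give

$$\mathrm E[\mathbf 1_{\mathcal B}\hat\sigma^2]\le e^\eta m^{-4}\mathrm Ea_*.$$

The first term of (8) depends only on the fits. Thus $\mathcal B$ contributes at most $C\lambda\sigma^2/m^3\le C\eta\sigma^2/m$, which proves (5). □

### A.4 Proof of Theorem 6.1

Enlarging $\mathcal H$ by its odd parts at most doubles its dimension. Take $\eta$ to be a small constant multiple of $\min(\alpha,1)$.

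On $\mathcal Z_1$ we have $L\le n^c+2$ and $\kappa=n^{\eta^2}$. On $\mathcal Z_2$ we have $L\le cn+n^c+2$ and $\kappa=(\eta/\Lambda)^2n$. So (3) holds on both zones once $c$ is small enough in terms of $\eta$ and $\Lambda$, and $n$ is large. Also $M\ge(1-C\eta)m$.

Fix a competitor law $q$ and a residual $e=\mathcal U-h$ or $e=\sqrt2(\mathcal U-h)^\circ$. Let $V=\|e\|_q^2$, which we may assume finite, and let $V_z=\|e\mathbf 1_{\mathcal Z_z}\|_q^2$.

Summing $w_k\le\sqrt{2/\bar k}$ gives $q^{\rm arc}(\bar k<x)\le6\sqrt{x/n}$. Summing $w_k^2\le2/\bar k$ gives $q^{\rm ker}(\mathcal Z_0)\le C\eta^2$ for large $n$. Hence $q$ is dominated on each zone as follows.

- On $\mathcal Z_0$, $q\le C\eta^2\pi_0$.
- On $\mathcal Z_1$, if $q\in\mathcal Q$ then $q\le t_1\pi_1$ with $t_1=12\eta$. If $q=q^{\rm ker}$ then $q\le t_1q^{[1]}$ with $t_1=q(\mathcal Z_1)+\eta$.
- On $\mathcal Z_2$, $q\le t_2q^{[2]}$ with $t_2=q(\mathcal Z_2)+\eta$.

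Thus $\sigma_z^2\le t_zV_z$ for $z=1,2$, and $t_1+t_2\le1+13\eta$. By Cauchy–Schwarz,

$$(\sigma_1+\sigma_2)^2\le(1+13\eta)V.\tag{10}$$

Condition on all fits and on both runs of Algorithm 2. The three importance-sampling errors are then independent and centered. So the MSE is the sum of their expected variances and the mean square of the combined tail error.

On $\mathcal Z_0$ we have $d_{\pi_0}(\mathcal U^\circ)^2\le\|e\mathbf 1_{\mathcal Z_0}\|_{\pi_0}^2\le C\eta^2V$. This zone contributes at most $C\eta V/m$. By (5) and (10), so do the tails.

The two bulks have conditional variance at most

$$\frac{\hat\sigma_1+\hat\sigma_2}M\Big(\frac{s_1^2}{\hat\sigma_1}+\frac{s_2^2}{\hat\sigma_2}\Big)=\frac1M\Big(s_1^2+s_2^2+\hat\sigma_2\frac{s_1^2}{\hat\sigma_1}+\hat\sigma_1\frac{s_2^2}{\hat\sigma_2}\Big).$$

The two runs are independent. By (4), the expectation is at most $(1+C\eta)(\sigma_1+\sigma_2)^2/M$. With (10), we obtain $m\cdot\mathrm{MSE}\le(1+C\eta)V$. □

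### A.5 Proof of Theorem 6.2

Fix a small $\eta>0$. We construct a space $\mathcal H$ of dimension $O(n\ln n/\eta)$ that does not depend on the game. Let $V_{\min}$ be the minimum of $V$ and $V^\circ$ over $\mathcal H$ and the three standard laws. We show that

$$v_{\rm GELS}\ge2V_{\min},\qquad v_{\mathcal E}\ge(1-2\eta-o(1))V_{\min}$$

for the other estimators $\mathcal E$, uniformly over games. Theorem 6.1 with $\mathcal Q=\{q^{\rm uni},q^{\rm arc}\}$ then gives the claim.

Write $x_i=\mathbf 1\{i\in S\}$. Include in $\mathcal H$ all functions of size, the functions $x_i$ and $x_i/|S|$, and all functions supported on sizes $1$ and $n-1$. Three more subspaces are added below.

For unpaired sampling, the limiting variance is $\mathrm E\|\psi\|^2$, where $\psi$ is the influence function given by the delta method. For paired sampling it is $\frac12\mathrm E\|\psi(S)+\psi(\mathcal N\setminus S)\|^2$. Projecting onto the unit vector $y(S)$ shows that, for a standard law $q$,

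$$\langle\psi,y\rangle=\frac{w_k}{q_k}r\quad\Longrightarrow\quad v_{\mathcal E}\ge\|r\|_q^2\ \text{ (unpaired)},\qquad v_{\mathcal E}\ge2\|r^\circ\|_q^2\ \text{ (paired)}.\tag{11}$$

*Importance sampling and regression.* Importance sampling is covered by (2). The regression methods weight a draw by $w_k^2/q_k$. Their population Gram matrix on $\mathbf 1^\perp$ is $\sum_k\mathrm E_k[yy^\top]=\Pi$. Hence $\psi=(w_k/q_k)(\mathcal U-h)y$ with $h(S)=\mathcal U(\emptyset)+\sum_{i\in S}\mathcal{SV}_i$, and (11) applies.

*Cell averages.* The sample mean over a cell $\mathcal C$ has influence function $\mathbf 1_{\mathcal C}(\mathcal U-\mathrm E[\mathcal U\mid\mathcal C])/q(\mathcal C)$. Summing over cells gives the premise of (11) with $r=\mathcal U-P\mathcal U$, where, for $|S|=k$,

$$\begin{aligned}
\text{OFA, CC:}\quad&P\mathcal U(S)=\sum_iy_i(S)^2\,\mathrm E_k[\mathcal U\mid x_i=x_i(S)],\\
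\text{S-Diff:}\quad&P\mathcal U(S)=\frac1{k(n-k)}\sum_{i\in S,\,j\notin S}\mathrm E_k[\mathcal U\mid x_i=1,x_j=0],\\
\text{Diff:}\quad&P\mathcal U(S)=\frac1{k(n-k)}\sum_{i\in S,\,j\notin S}\mathrm E_{q^{\rm ker}}[\mathcal U\mid x_i=1,x_j=0].
\end{aligned}$$

For $\mathcal U(S)=|S|$, the last expression is constant. This proves the remark after Theorem 6.2.

The first two operators are nonnegative combinations of orthogonal projections onto cell indicators. Their traces are $\sum_k(\frac{n-k}k+\frac k{n-k})$ and $\sum_k\frac{n(n-1)}{k(n-k)}$, both at most $2nH_{n-1}$.

In the inner product of $\|\cdot\|_{q^{\rm ker}}$, the third operator equals

$$\frac n{2H_{n-1}}\sum_{i\ne j}g_{ij}\otimes g_{ij},\qquad g_{ij}=\frac{x_i(1-x_j)}{|S|(n-|S|)}.$$

Its trace is $2H_{n-1}$.

All three operators are thus positive semidefinite, and they commute with complementation. For each, add to $\mathcal H$ the span of its eigenvectors with eigenvalue above $\eta$. This span has dimension at most $2nH_{n-1}/\eta$. If $h$ is the projection of $\mathcal U$ onto it, then

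$$\|\mathcal U-P\mathcal U\|_q\ge(1-\eta)\|\mathcal U-h\|_q,$$

and the same holds for the odd parts.

For OFA, apply this on sizes $2,\dots,n-2$ and take $h=\mathcal U$ on sizes $1$ and $n-1$. Renormalizing its law costs a factor $1-O(n^{-1/2})$. For CC, draws of the grand coalition only increase the limiting variance.

*GELS.* Let $S$ be the sampled set with the dummy removed, let $x_0$ indicate the dummy, and let $u_i$ be the limit of $\hat u_i$. Each player is included with probability $1/2$, so

$$\psi_i=2H_n\big[x_i(\mathcal U-u_i)-x_0(\mathcal U-u_0)\big].$$

For $1\le k\le n-1$, the sampling probabilities give $\Pr(|S|=k)=w_k^2/(2H_n)$ and $\Pr(x_0=1\mid S)=k/n$. With $h(S)=\frac1k\sum_{i\in S}u_i$,

$$\langle\psi,y\rangle=\frac{2H_n}{w_k}(\mathcal U-h),\qquad\mathrm{Var}\Big(\frac{\langle\psi,\mathbf 1\rangle}{\sqrt n}\,\Big|\,S\Big)=\frac{4H_n^2}{w_k^2}(\mathcal U-u_0)^2.$$

The two directions are orthogonal, and $\|r\|_{q^{\rm ker}}^2=2H_{n-1}\sum_k\mathrm E_kr^2$. Hence

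$$v_{\rm GELS}\ge V(q^{\rm ker},h)+V(q^{\rm ker},u_0)\ge2V_{\min}.$$

*MC.* Let $r(S)=\mathcal U(S)-\sum_{i\in S}\mathcal{SV}_i$. Let $e_k$ be the mean square of $r(S\cup\{i\})-r(S)$ over $|S|=k$ and $i\notin S$. A permutation costs at least $n-1$ evaluations, so $v_{\rm MC}\ge(n-1)\sum_{k=0}^{n-1}e_k$.

The random swap walk on $k$-subsets has spectral gap $n/(k(n-k))$ [9]. Thus, for a random swap $S\to S'$,

$$w_k^2\,\mathrm{Var}_k(r)\le\tfrac12\mathrm E(r(S)-r(S'))^2\le\min\Big\{\frac{n-k+1}{n-k}e_{k-1},\ \frac{k+1}ke_k\Big\}.$$

The last two bounds follow by conditioning on $S\cap S'$ and on $S\cup S'$. In each case, the difference is between two marginal contributions drawn without replacement.

Average the two bounds with weights $(n-k)/n$ and $k/n$, and sum over $k$. This gives $\sum_kw_k^2\mathrm{Var}_k(r)\le\frac{n+1}n\sum_ke_k$. For $h(S)=\sum_{i\in S}\mathcal{SV}_i+\mathrm E_{|S|}r$, we conclude that $V(q^{\rm uni},h)\le(1+1/n)v_{\rm MC}$. □

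### A.6 Proof of Theorem 6.3

Put $\lambda=\Lambda/8$, $d=\lfloor cn/(2\ln\lambda)\rfloor$ and $J=\lceil6nd\lambda^d\rceil$. For large $n$, we have $d\le n$ and $J\le e^{cn}$.

Let $\mathcal Z$ consist of the sizes in $[n/4,3n/4]$, and set $W=\omega(\mathcal Z)$ and $\pi=q^{\rm arc}(\cdot\mid\mathcal Z)$. For large $n$, $\pi\le4q^{\rm arc}$ and $\nu:=\max_S\pi(S)=e^{-\Omega(n)}$.

*The family.* Form $\mathcal C_1,\dots,\mathcal C_J\subseteq\mathcal Z$ by including each coalition in each set independently with probability $1/\lambda$. With positive probability, both of the following hold.

(a) Any $d$ distinct coalitions lie together in at most $2J\lambda^{-d}$ of the sets.

(b) For every $j$, every entry of $\mathrm E_\pi[\mathbf 1_{\mathcal C_j}yy^\top]-\Pi/(\lambda(n-1))$ has absolute value at most $\nu^{1/4}$.

Indeed, (a) fails with probability at most $2^{nd}e^{-2nd}$ by Chernoff's bound. Property (b) fails with probability at most $2Jn^2\exp(-2\nu^{-1/2})$ by Hoeffding's inequality.

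Fix such sets. Taking traces in (b) gives $\pi(\mathcal C_j)=(1+o(1))/\lambda$. So the laws $\pi(\cdot\mid\mathcal C_j)$ are $\Lambda$-bounded. They form $\mathcal Q$.

*A random game.* Put $\rho=\lambda d/(8m)\le1$. Choose $j$ uniformly, and keep each member of $\mathcal C_j$ independently with probability $\rho$ to form a set $\mathcal A$. Independently draw $\zeta\sim N(0,\Pi)$ and i.i.d. standard Gaussians $\xi_S$. Define

$$\mathcal U(S)=\mathbf 1_{\mathcal A}(S)\big(\langle\zeta,y(S)\rangle+\xi_S\big).$$

For the law $\pi(\cdot\mid\mathcal C_j)$ we have $V=W^2\pi(\mathcal C_j)\mathrm E_\pi\mathcal U^2$. Therefore

$$\mathrm E\min_{q\in\mathcal Q}V(q,0)\le3\rho W^2/\lambda^2.\tag{12}$$

Given $(j,\zeta)$, the utilities are independent. By (1) and (b),

$$\mathrm E\Big\|\frac{\mathcal{SV}}W-\frac{\rho\zeta}{\lambda(n-1)}\Big\|^2\le2\nu+n^2\nu^{1/2}=e^{-\Omega(n)}.\tag{13}$$

*Few queries land in $\mathcal A$.* We may assume that no query is repeated. Fix the algorithm's coins, $\zeta$ and $\xi$. The times of the first $d$ queries in $\mathcal A$ then determine those $d$ coalitions. By (a), they all lie in $\mathcal A$ with probability at most $2(\rho/\lambda)^d$. So at least $d$ queries land in $\mathcal A$ with probability at most

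$$2\binom md\Big(\frac\rho\lambda\Big)^d\le2(e/8)^d=o(1).$$

*The posterior.* Condition on $j$, $\mathcal A$, the coins and the transcript. Each query is a function of earlier answers, so the posterior of $\zeta$ is Gaussian on $\mathbf 1^\perp$. Its precision is $\Pi+\sum yy^\top$, summed over the queries in $\mathcal A$.

With probability $1-o(1)$, this matrix has trace at most $2n$. Its inverse on $\mathbf 1^\perp$ then has trace at least $(n-1)^2/(2n)$. So the Bayes risk for estimating $\rho\zeta/(\lambda(n-1))$ is at least $(1-o(1))\rho^2/(2\lambda^2n)$.

Since $m\le e^{\sqrt n}$, the error in (13) is negligible against this. The average MSE is thus at least $W^2\rho^2/(3\lambda^2n)$. Comparing with (12),

$$\theta\ge\frac{m\rho}{9n}=\frac{\lambda d}{72n}\ge\frac{c\Lambda}{2000\ln\Lambda}.\qquad\square$$

### A.7 Proof of Theorem 6.4

Let $k_0=\lceil A\rceil+2$. Let $I_1$ be the set of sizes with $k_0\le\min(k,n-k)\le n/\ln n$, and $I_2$ the set with $\min(k,n-k)>n/\ln n$. The kernel law gives $I_1$ mass $1-o(1)$. The other two standard laws give $I_2$ mass $1-o(1)$.

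*A Bayes bound.* Let $(q,I)$ be one of these pairs, and put $t=\sqrt{n/m}$. Draw $\zeta\sim N(0,t\Pi)$ and independent standard Gaussians $\xi_S$. Set

$$\mathcal U(S)=\frac{q_k}{w_k}\big(\langle\zeta,y(S)\rangle+\xi_S\big)\quad\text{for }|S|=k\in I,$$

and $\mathcal U=0$ elsewhere. Then $\mathrm EV(q,0)\le1+t$, and

$$\mathrm E\Big\|\mathcal{SV}-\frac{q(I)\zeta}{n-1}\Big\|^2\le\binom n{k_0}^{-1}=o(1/m).$$

Let $\bar m$ be the expected number of queries with size in $I$. The posterior precision of $\zeta$ is $\Pi/t+\sum yy^\top$, summed over the distinct such queries. The trace argument of A.6 and Jensen's inequality show that the average MSE is at least $(1-o(1))/(\bar m+\sqrt{nm})$. Hence

$$\theta\ge(1-o(1))\frac m{\bar m+o(m)}.$$

Since $\bar m\le m$, part 1 follows. For a nonadaptive algorithm, $\bar m$ does not depend on the game and is at most $m/2$ for one of $I_1,I_2$. This gives $\theta\ge2-o(1)$.

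*Unbiased algorithms.* Let $m_k$ be the expected number of queries of size $k\in I_1\cup I_2$ on the zero game. Some $S$ of that size is queried with probability $p\le m_k/\binom nk\le1/n$.

The games $\pm\delta_S$ have Shapley vectors $\pm\phi$, where $\|\phi\|=\omega(S)$. Run the algorithm on both with the same coins. The outputs $Y_\pm$ agree unless $S$ is queried, an event $E$ of probability $p$. Unbiasedness gives

$$2(1-p)\phi=\mathrm E\big[\mathbf 1_E\big((Y_+-\phi)-(Y_-+\phi)\big)\big].$$

By Cauchy–Schwarz and competitiveness,

$$(1-p)^2\omega(S)^2\le p\,\frac{\theta\,\omega(S)^2}{m\,q(S)}$$

for both laws $q$. Thus $(1-1/n)^2q_k\le\theta m_k/m$. Sum this over $I_1$ with the kernel law and over $I_2$ with the uniform law. Since $\sum_km_k\le m$, we get $\theta\ge2-o(1)$. □
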